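# How Short Is the Barrier to Private Dataset Encoding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset encoding should support learning while concealing the training examples. Carlini et al. (IEEE S&P 2021) showed that any encoding that supports weak learning of a nontrivial concept class can be attacked with advantage $\Omega(1/n)$, even on two correctly labeled datasets that differ in one instance and in no label. We give a shorter proof. Draw two training sets with the same labels, and overwrite the first, one instance at a time, until it becomes the second. One of the steps is the attack. Counting the steps more carefully improves the known bound by a factor of $3/2$, and a one-bit encoding shows that the new constant is asymptotically optimal.

## 1 Introduction

Schemes such as InstaHide [1] publish a transformed copy of a sensitive dataset, on which anyone may run an ordinary learning algorithm. Carlini et al. [2] proved that no useful transformation offers cryptographic indistinguishability. Their main impossibility theorem (Theorem 1 of [2], stated formally there as Theorem 3) assumes nothing about the structure of the encoder. That theorem is our subject. We do not treat their two further barriers for special encoders or their attack on InstaHide.

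### 1.1 The Dataset Encoding Problem

An encoder $E$ receives a dataset $S$ of $n$ labeled examples, and a learner $L$ builds a classifier from $E(S)$. If the protocol learns both a concept and its complement, then an observer can tell which of the two labeled the data by running $L$.

This is not yet a privacy violation. The adversary must separate two datasets that differ in a single example, carry the same labels, and are both correctly labeled by one concept.

**Main question.**

> *What is the most direct way to turn a test between two concepts into a test between two such datasets, and how much advantage must be lost?*

### 1.2 Results

**A short proof of the barrier.**

**Theorem 1** (Informal; due to [2]). *Suppose a protocol reliably reaches 51% accuracy on a balanced concept and on its complement, and the class contains a further balanced concept. Then an efficient adversary distinguishes the encodings of two datasets as above with probability $1/2+\Omega(1/n)$.*

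The proof in [2] moves between distributions and matches labels only at the end. We match labels first. Two fixed datasets remain, and we join them by $3n$ replacements, each of which is already a valid challenge.

**The optimal constant.**

**Theorem 2** (Informal). *The loss in advantage can be reduced from $3n$ to $2n$, and in general no further.*

### 1.3 Related Work

The closest work is the proof in [2, Appendix A.1], which is the only earlier proof of Theorem 1 that we know. We take two ideas from it: testing an encoding by training on it, and using a second concept as a bridge between a concept and its complement. Section 3 describes what we remove.

Changing one coordinate at a time is the classical hybrid argument [3]. Barber and Duchi [4, Theorem 2] bound the distance between a mechanism's outputs on two i.i.d. samples by its worst-case distance on neighbors. Acharya, Sun and Zhang [5, 6] derive privacy lower bounds from couplings of small expected Hamming distance, and our coupling and step count follow that method. These bounds allow arbitrary replacements, so they do not directly give a challenge that preserves labels and is consistent with one concept.

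Later barriers concern keyed encodings [7] and learnable obfuscation [8]. The only external result in our proof is Hoeffding's inequality [9].

## 2 Privacy with Dataset Encoding: Definitions

### 2.1 Learning from Encoded Data

**Notation.** Let $D$ be a distribution on an instance space $X$. A concept is a map $c:X\to\{0,1\}$, and $\bar c=1-c$. We write $D_c$ for the law of $(x,c(x))$ with $x\gets D$. The concept is *balanced* if $\Pr_D[c=1]=1/2$. Concepts $c_1,c_2$ are *distinct* if their agreement
$$\alpha=\Pr_{x\gets D}[c_1(x)=c_2(x)]$$
satisfies $0<\alpha<1$.

A dataset is a multiset of $n$ examples $(x,y)$. It is *consistent* with $c$ if $y=c(x)$ for each of them. A protocol $(E,L)$ is any pair of randomized algorithms such that $L(E(S))$ is a classifier $X\to\{0,1\}$. An encoder that reads a list receives the examples in random order, which does not affect its behavior on i.i.d. samples.

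**Definition 1** (Accuracy). A protocol is *$(a,\delta)$-accurate on $c$* at size $n$ if, for $S\gets D_c^n$, the classifier $h\gets L(E(S))$ satisfies $\Pr_D[h=c]\ge a$ with probability at least $1-\delta$.

### 2.2 Threat Model

**Definition 2** (Distinguishing attack). Datasets $S_0,S_1$ are *$c$-neighbors* if both are consistent with $c$ and one arises from the other by replacing at most one example with an example of the same label. An adversary *against $c$* submits $c$-neighbors, receives $E(S_b)$ for a uniform bit $b$, and outputs a guess $b'$. Its *gap* is
$$\Pr[b'=0\mid b=0]-\Pr[b'=0\mid b=1].$$
Thus an adversary with gap $g$ guesses correctly with probability $p=1/2+g/2$.

**Discussion.** In three places the wording of [2] differs from what its proof uses. We follow the proof, because in each case the literal reading makes the theorem false.

1. The number $0.51$ is a lower bound on accuracy. If it were an upper bound on error, a constant encoder and a constant classifier would qualify.
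2. Distinctness is measured under $D$. The proof in [2] conditions on each of the four values of $(c_1,c_2)$, which requires $0<\alpha<1$. Appendix B shows that disagreement on a null set is not enough.
3. The quantity bounded in that proof is the gap, although Definition 4 of [2] calls $p-1/2$ the advantage. Theorem 4(b) shows that the printed constant cannot hold for $p-1/2$.

## 3 Barriers for Privacy with Dataset Encoding

We now state the results formally. The proofs are in Appendix A.

**Theorem 3** (Formal version of Theorem 1; Theorem 3 of [2]). *Let $c_1,c_2$ be distinct balanced concepts. Suppose $(E,L)$ is $(0.51,\delta)$-accurate on both $c_1$ and $\bar c_1$ at size $n$. Then some adversary against one of $c_1,c_2,\bar c_1$ has gap at least*
$$\frac{0.99-2\delta}{3n}.$$
*The adversary runs $L$ once and tests the resulting classifier on a constant number of examples.*

**Discussion.** After building its test, the proof in [2] has four more stages:

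1. It forms two intermediate distributions from four conditional ones.
2. It defines three auxiliary adversaries and selects one.
3. It interpolates through mixtures $T_0,\dots,T_n$ and selects an adjacent pair.
4. It samples two challenge examples jointly and the other examples from $T_i$.

The last stage needs a further argument, which is not written out there. The test is known to separate $T_i^n$ from $T_{i+1}^n$, and these differ in the law of every example. They are not the two cases of the game.

Our proof replaces all four stages with one chain of datasets and one telescoping sum. Consecutive datasets in the chain are neighbors by construction, so no passage from distributions to neighbors is needed.

The same chain gives the best constant once its unnecessary steps are skipped.

**Theorem 4** (Formal version of Theorem 2). *Let $c_1,c_2$ be distinct balanced concepts.*

*(a) Theorem 3 holds with $2n$ in place of $3n$.*

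*(b) For every $n$, there is a protocol that is $\bigl(1,\frac1{4\sqrt n}\bigr)$-accurate on both $c_1$ and $\bar c_1$, and for which every adversary against $c_1$, $c_2$ or $\bar c_1$ has gap at most $\frac1{2n}$.*

**Discussion.** A larger test set replaces $0.99$ by any constant below $1$, so the two parts match asymptotically. In terms of the winning probability, (a) gives $p-\frac12\ge\frac{0.99-2\delta}{4n}$. The protocol in (b) has $p-\frac12\le\frac1{4n}$, which is less than $\frac{0.99-2\delta}{3n}$ for its value of $\delta$ whenever $n\ge5$. This justifies item 3 in Section 2.2.

Carlini et al. also remark, beyond their theorem, that the $n-1$ shared examples may be sampled i.i.d. Appendix B proves this variant too.

## 4 Conclusion

The labels of a sample cannot tell a balanced concept from its complement, so an accurate protocol must react to changes in the instances alone. A second concept lets us make those changes one valid challenge at a time. At most $2n$ changes are needed on average, and an encoder can spread its leakage evenly over that many.

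## References

[1] Y. Huang, Z. Song, K. Li, S. Arora. InstaHide: Instance-hiding schemes for private distributed learning. ICML 2020.

[2] N. Carlini, S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, S. Song, A. Thakurta, F. Tramèr. Is private learning possible with instance encoding? arXiv:2011.05315. Conference version in IEEE S&P 2021. We use the arXiv numbering.

[3] S. Goldwasser, S. Micali. Probabilistic encryption. *J. Comput. Syst. Sci.* 28 (1984), 270–299.

[4] R. F. Barber, J. C. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.

[5] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. arXiv:1707.05128.

[6] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. arXiv:2004.06830.

[7] N. Carlini, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, F. Tramèr. NeuraCrypt is not private. arXiv:2108.07256.

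[8] H. Xiao, G. E. Suh, S. Devadas. Formal privacy proof of data encoding: The possibility and impossibility of learnable encryption. ACM CCS 2024.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

## Appendix A: Proofs

Write $\gamma=0.99-2\delta$. Hoeffding's inequality states that the average of $m$ independent $[0,1]$-valued variables exceeds its mean by $t>0$ or more with probability at most $e^{-2mt^2}$. The same bound holds for deviations below the mean.

### A.1 Proof of Theorem 3

*The test.* Given an encoding, run $L$ on it, and accept if the classifier agrees with $c_1$ on more than half of $30000$ fresh draws from $D$. Let $f(S)$ be the probability of accepting $E(S)$.

Since $c_1$ is balanced, the labels are uniform under both $D_{c_1}$ and $D_{\bar c_1}$. Drawing the labels first, we can therefore sample
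$$S=\{(x_i,y_i)\}_{i\le n}\sim D_{c_1}^n,\qquad S'=\{(x'_i,y_i)\}_{i\le n}\sim D_{\bar c_1}^n$$
with the same $y_1,\dots,y_n$. Accuracy and Hoeffding's inequality with $t=0.01$ give
$$\mathbb E[f(S)-f(S')]\ \ge\ (1-\delta-e^{-6})-(\delta+e^{-6})\ >\ \gamma. \tag{1}$$
Fix an outcome with $f(S)-f(S')>\gamma$.

*The chain.* By balance, $(c_1,c_2)$ takes each of the values $00,11$ with probability $\alpha/2$ and each of $01,10$ with probability $(1-\alpha)/2$. All four values thus occur, so for each $i$ we can pick instances $u_i,v_i$ with
$$c_1(u_i)=c_2(u_i)=y_i,\qquad c_2(v_i)=\bar c_1(v_i)=y_i.$$
Turn $S$ into $S'$ in three passes, replacing one instance at a time and never changing a label:
$$(x_1,\dots,x_n)\ \xrightarrow{\ c_1\ }\ (u_1,\dots,u_n)\ \xrightarrow{\ c_2\ }\ (v_1,\dots,v_n)\ \xrightarrow{\ \bar c_1\ }\ (x'_1,\dots,x'_n).$$
For every $i$, the concept above an arrow gives the label $y_i$ to the $i$th instance on both sides of that arrow. Hence every step of a pass joins two neighbors for that concept.

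Over the $3n$ steps $f$ falls by more than $\gamma$, so at some step it falls by more than $\gamma/(3n)$. The adversary submits the datasets before and after that step as $S_0$ and $S_1$, and guesses $0$ exactly when the test accepts. ∎

### A.2 Proof of Theorem 4

**(a)** We may assume $\gamma>0$. Use the chain of A.1, but leave $S,S'$ random. Take $u_i=x_i$ whenever $c_2(x_i)=y_i$, which has probability $\alpha$. Take $v_i=x'_i$ whenever $c_2(x'_i)=y_i$, which has probability $1-\alpha$. In all other cases use one of four fixed instances, one for each value of $(c_1,c_2)$.

The number $N$ of steps that change the dataset then satisfies
$$\mathbb E N\le(1-\alpha)n+n+\alpha n=2n.$$
If no step, in any outcome, lowered $f$ by more than $\gamma/(2n)$, we would have $\mathbb E[f(S)-f(S')]\le \mathbb E N\cdot\gamma/(2n)\le\gamma$. This contradicts (1). So some step gives the required adversary.

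**(b)** Assign each example $(x,y)$ a rank according to the concepts that label it correctly:

| Rank | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Correct among $c_1,c_2,\bar c_1$ | $c_1$ | $c_1,c_2$ | $c_2,\bar c_1$ | $\bar c_1$ |

Let $R(S)$ be the average rank in $S$, and let $\varphi(S)$ be $(R(S)-\alpha)/2$ clipped to $[0,1]$. The encoder outputs one bit, which equals $1$ with probability $\varphi(S)$. The learner returns $c_1$ on input $0$ and $\bar c_1$ on input $1$.

Each concept allows only two consecutive ranks. So between neighbors $R$ changes by at most $1/n$, and $\varphi$ by at most $1/(2n)$. The adversary sees only the bit, so its gap is at most $1/(2n)$.

Under $D_{c_1}^n$, the variable $nR$ is binomial with parameters $n,\alpha$. The learner therefore returns the wrong concept with probability
$$\mathbb E\varphi\le\tfrac12\,\mathbb E|R-\alpha|\le\tfrac12\sqrt{\alpha(1-\alpha)/n}\le\frac1{4\sqrt n}.$$
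Under $D_{\bar c_1}^n$, the variable $n(R-2)$ has that same binomial law, and $1-\varphi\le\frac12|R-2-\alpha|$. The same bound follows. ∎

## Appendix B: Variants of the Attack

Nothing in this appendix is needed for Theorems 3 and 4.

**Finding the challenge.** As in [2], the adversary of Theorem 3 is selected by averaging. One can instead sample $S,S'$, build the chain from four fixed instances, and submit a uniformly random step together with its concept. The gap is then exactly $\mathbb E[f(S)-f(S')]/(3n)>\gamma/(3n)$. This challenge does not depend on $E$ or $L$.

**Avoiding repeated examples.** If $D$ has no atoms, draw each $u_i$ and $v_i$ independently from $D$ conditioned on its required values of $c_1,c_2$. Almost surely, no dataset in the chain then repeats an instance.

**Sampling the shared examples.** For this variant we borrow the mixtures of [2]. Leave $S,S'$ random and take $u_1,v_1$ from the four fixed instances. Let $z_0,z_1,z_2,z_3$ be the instances $x_1,u_1,v_1,x'_1$, each labeled $y_1$, and let $\mu_k$ be the law of $z_k$. By (1), some $k\in\{1,2,3\}$ has $\mathbb E_{\mu_{k-1}^n}f-\mathbb E_{\mu_k^n}f>\gamma/3$.

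Put $\nu_t=t\mu_{k-1}+(1-t)\mu_k$ and $G(t)=\mathbb E_{\nu_t^n}f$. Then $G$ is a polynomial in $t$. The product rule and the symmetry of $f$ give
$$G'(t)=n\,\mathbb E\bigl[f(W\cup\{z_{k-1}\})-f(W\cup\{z_k\})\bigr],$$
where $W\gets\nu_t^{\,n-1}$ is independent of $(z_{k-1},z_k)$ and unions count multiplicity. By the mean value theorem, $G'(t)>\gamma/3$ for some $t\in(0,1)$. The two datasets displayed are neighbors for the concept of pass $k$. They give gap greater than $\gamma/(3n)$, and their shared examples are i.i.d.

**Disagreement on a null set is not enough.** Let $X=\{r,s,w\}$ and let $D$ be uniform on $\{r,s\}$. On $(r,s,w)$, let $c_1$ take the values $(0,1,0)$ and $c_2$ the values $(0,1,1)$. Both are balanced, and as a function $c_2$ equals neither $c_1$ nor $\bar c_1$.

Let $E$ report whether $(s,0)$ occurs in the dataset. Let $L$ return $\bar c_1$ if it does and $c_1$ otherwise. This protocol is $(1,2^{-n})$-accurate on $c_1$ and $\bar c_1$. Of the three concepts, only $\bar c_1$ labels $s$ with $0$, and it gives that label to no other instance. Neighbors therefore always have the same encoding, and every gap is zero.
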